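# The Price of Bounded Dimensionality in Optimal Factoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factoring of a belief-network query can be judged by its number of multiplications or by its dimensionality, the number of variables in its largest product. The second measure is often minimized in place of the first. We ask how much can be lost in this way, and how quickly the loss disappears when more dimensions are allowed. We assume that variables are binary and that unqueried variables confined to one table have been summed out.

Let $w$ be the least possible dimensionality, and let $0\le s\le w/2$. We show that some factoring of dimensionality at most $w+s$ needs at most $2^{w-2s+O(\sqrt{w\log w})}$ times the optimal number of multiplications, whatever the size of the network. For $w\ge 2s+6$ we give networks in which every such factoring needs at least $2^{w-2s-6}$ times the optimal number. This determines the whole tradeoff, up to a lower-order term in the exponent.

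KEYWORDS: ***belief network, optimal factoring, dimensionality, treewidth, tensor contraction, tradeoff***

## 1. DIMENSIONALITY AND COST IN PROBABILISTIC INFERENCE

A query in a belief network is answered by multiplying tables two at a time and summing out each variable once it is no longer needed. Li and D'Ambrosio [11] call such a schedule a *factoring*. With binary variables, a product involving $k$ variables takes $2^k$ multiplications. The total over all products is the *cost* of the factoring, and the largest $k$ is its *dimensionality*.

Their optimal-factoring problem asks for the least cost, but their set-factoring heuristic aims at low dimensionality. They remark that the two objectives can disagree, and that one approximates the other well for most queries [11, Section 4.1]. We study the worst case of that remark. If the dimensionality may exceed its minimum $w$ by only $s$, how far from optimal can the best available cost be?

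Both objectives have been studied since. The least dimensionality is a treewidth plus one, and the same two measures govern tensor-network contraction [12, 13]. O'Gorman [13] characterizes the time and space costs of contraction, and notes that their optima need not be attained together. Bodlaender and Fomin [4] study tree decompositions of least total cost. For junction trees, minimum width and minimum total table size are known to be different criteria [2, 14]. Conditioning methods [7] trade time for space by recomputation, which a factoring does not allow.

We know of no bound for our question better than the immediate one. A factoring of $n$ tables has $n-1$ products, so minimum dimensionality loses a factor of at most $\min(2^w,n-1)$. This bound takes no account of $s$. We show that the worst-case loss is
$$2^{\,w-2s\pm O(\sqrt{w\log w})}\qquad\text{for } 0\le s\le w/2 .$$

The proof uses several ideas from the theory of tree decompositions:

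- Splitting a decomposition along a minimum cut follows Bellenbaum and Diestel [3].
- Ties between cuts are broken by depth, as by Korhonen [9], and by the number of subtrees that are split, as by Fomin and Korhonen [8].
- Lemmas 3 and 4 adapt typical sequences [5] and dealternation [6].
- Rebuilding the top of one decomposition along a narrower one appears in [10].

These methods serve mainly to control width. Here the cost must be controlled at the same time, which is the purpose of Lemmas 6 and 8.

Section 2 defines the problem and proves the lower bound. Section 3 collects results on rearranging products, and Section 4 proves the upper bound.

## 2. THE BOUNDED-FACTORING PROBLEM

### 2.1. An Example

Consider a network whose roots are $x_1,\dots,x_k$ and a set $\Gamma$ of $\gamma\ge1$ further nodes. For $1\le i\le\ell$, the node $x_{i+k}$ has parents $x_i,\dots,x_{i+k-1}$; call its table $F_i$. The sets $W_i=\{x_{i+1},\dots,x_{i+k}\}$, $0\le i\le\ell$, are the *windows*. Two observed nodes have parent sets $\Gamma\cup W_0$ and $\Gamma\cup W_\ell$; call their tables $F_0$ and $F_{\ell+1}$. We query one node of $\Gamma$.

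One factoring multiplies the priors into $F_0$ and then takes $F_1,\dots,F_{\ell+1}$ in order. It carries $\Gamma$ along the whole chain, and its dimensionality is $\gamma+k+1$.

Another factoring multiplies $F_1,\dots,F_\ell$ first, carrying $W_0$ instead of $\Gamma$. These products involve at most $2k+1$ variables each. The remaining $\gamma+k+2$ products involve at most $\gamma+2k$ variables each. When $\gamma>k$ and the chain is long, the second factoring is much cheaper.

### 2.2. Definitions

**DEFINITION 2.1** *A factoring problem consists of sets $S_1,\dots,S_n$ of binary variables, $n\ge2$, and a target set $S_0$. Every variable belongs to at least two of $S_0,\dots,S_n$.*

The last condition is harmless, since an unqueried variable that appears in one table can be summed out without multiplications.

Put $E=\{0,\dots,n\}$ and $\bar A=E\setminus A$. A variable *occurs in* $A\subseteq E$ if it belongs to $S_i$ for some $i\in A$. The *border* of a partition of $E$ is the set of variables that occur in at least two classes, and $\beta$ denotes its size. Classes may be empty. The border of $(A,\bar A)$ is the *boundary* $\partial A$, and $\lambda(A)=|\partial A|$ is the *order* of $A$.

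**DEFINITION 2.2** *A factoring is a tree with leaf set $E$ whose inner nodes have degree three. The order of an edge is the order of the leaf set on either side. The bag $B_v$ of an inner node $v$ is the border of its three sides, and $\beta(v)=|B_v|$ is its dimension. The cost is $\sum_v2^{\beta(v)}$, and the dimensionality is $\max_v\beta(v)$.*

Rooted at leaf $0$, this is a factoring in the sense of [11]. The table computed for a set $A$ has variables $\partial A$, and a product of the tables of $A$ and $A'$ involves $\partial A\cup\partial A'$. The cost does not depend on the root, so we may root the tree anywhere and treat $0$ as one more table.

We write $w$ for the least dimensionality, $\mu$ for the least cost, and $\mu_D$ for the least cost among factorings of dimensionality at most $D$. Logarithms are to base 2.

### 2.3. A Lower Bound

**THEOREM 1** *For all integers $s\ge0$ and $w\ge2s+6$ there is a binary belief network with a single-variable query whose least dimensionality is $w$ and for which $\mu_{w+s}\ge2^{w-2s-6}\mu$.*

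*Proof* Take the example with $k=s+2$, $\gamma=w-k-1$ and $\ell=(\gamma+k+2)2^\gamma$. The first factoring has dimensionality $w$. The second gives $\mu\le\ell\,2^{2k+2}=\ell\,2^{2s+6}$.

In any factoring, consider the path from leaf $F_0$ to leaf $F_{\ell+1}$. Each edge on it separates $F_i$ from $F_{i+1}$ for some $i$, so its boundary contains $\Gamma\cup W_i$. Choose such an index for each edge, with $0$ for the first edge and $\ell$ for the last.

A node at which the index changes by $j$ has dimension at least $\gamma+k+\min(j,k)$. Some change occurs, so the least dimensionality is exactly $w$. If the dimensionality is at most $w+s=\gamma+2k-1$, then always $j<k$, and the node costs at least $2^{\gamma+k+j}\ge j2^w$. The changes add up to at least $\ell$, so $\mu_{w+s}\ge\ell\,2^w$. ■

## 3. SOME RESULTS ON REARRANGING PRODUCTS

### 3.1. Borders

The first lemma is a form of the submodularity of borders (compare [1]).

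**LEMMA 1** *For every partition $(P_0,\dots,P_r)$ of $E$ and every $Z\subseteq E$,*
$$\beta(P_0\cup Z,P_1\setminus Z,\dots,P_r\setminus Z)\le\beta(P_0,\dots,P_r)+\lambda(Z)-\lambda(P_0\cap Z),\tag{1}$$
$$\beta(P_0\cup\bar Z,P_1\cap Z,\dots,P_r\cap Z)\le\beta(P_0,\dots,P_r)+\lambda(Z)-\lambda(\bar P_0\cup Z).\tag{2}$$
*The same holds when variables are counted with positive weights.*

*Proof* Compare the new border and $\partial(P_0\cap Z)$ with the old border and $\partial Z$. A variable in one of the first two sets is in at least one of the last two. A variable in both of the first two occurs in $P_0\cap Z$ and in some $P_i\setminus Z$ with $i\ge1$, so it is in both of the last two. This proves (1). Replacing $Z$ by $\bar Z$ gives (2). ■

### 3.2. Corridors

**DEFINITION 3.1** *An interval $[Y_0,Y_r]$ of subsets of $E$ is a corridor if there is a chain $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_r$, $r\ge1$, with*
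$$\beta(Y_{k-1},\,Y_k\setminus Y_{k-1},\,\bar Y_k)\le w\quad\text{for all }k.$$
*Its steps are the sets $Y_k\setminus Y_{k-1}$, its ends are $Y_0$ and $Y_r$, and its body is $A=Y_r\setminus Y_0$.*

To *cut* a corridor is to write it as a succession of corridors, possibly using a different chain. Taking complements reverses a corridor.

Every interval has a *connectivity* $m$ and a *gap* $g$:
$$m=\min\{\lambda(Z):Y_0\subseteq Z\subseteq Y_r\},\qquad g=\lambda(Y_0)+\lambda(Y_r)-\lambda(A).$$
Only variables occurring in both $Y_0$ and $\bar Y_r$ contribute to $g$. Such a variable contributes 1 if it occurs in $A$, and 2 otherwise. Hence neither $m$ nor $g$ decreases on passing to a subinterval. For a corridor, $0\le m+g\le3w$.

**LEMMA 2** *For any $\tau$, a corridor can be cut into at most five corridors, each of which is a single step, has connectivity greater than $\tau$, or has both ends of order at most $\tau$.*

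*Proof* A corridor can be cut at any set $Z$ of least order in its interval. Indeed, (2) with $P_0=\bar Y_k$ shows that the chain $Y_k\cap Z$ is admissible, and (1) with $P_0=Y_{k-1}$ does the same for $Y_k\cup Z$.

If $m>\tau$ there is nothing to prove. Otherwise we can cut into $[Y_0,U]$, $[U,U']$, $[U',Y_r]$ with $\lambda(U),\lambda(U')\le\tau$. Choose such a cut with $U'\setminus U$ maximal. If $U\ne Y_0$, detach the last nonempty step of $[Y_0,U]$. What remains has connectivity greater than $\tau$, since otherwise a further cut would enlarge $U'\setminus U$. The other side is symmetric. ■

A corridor is *steady* for a partition $\mathcal P$ if every border variable of $\mathcal P$ that occurs in the body also occurs in $Y_0$ and in $\bar Y_r$. We use two simple observations.

- If we isolate the first and last step in which each border variable occurs, the stretches that remain are steady.
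- Suppose that every border variable occurring in a step also occurs outside it. Then the step can be replaced by its intersections with the classes of $\mathcal P$, and no border grows.

**LEMMA 3** *Let a corridor be steady for a partition with $q$ classes. Suppose it is cut into corridors, called stages, each with its body in one class. Then the stages, with their steps unchanged, can be permuted into a corridor consisting of at most $2w+q$ runs, each from one class.*

*Proof* Let $a_j(k)$ count the variables that occur only in class $j$ and lie in the boundary after the first $k$ stages. We keep the order of stages within each class. Say that class $i$ is *at time* $k_i$ when exactly its stages among the first $k_i$ have been executed.

Suppose stage $k$, of class $j$, is executed while each other class $i$ is at time $k_i$. By steadiness, the border size of each of its steps changes only by the replacement of $a_i(k-1)=a_i(k)$ with $a_i(k_i)$, for $i\neq j$. It therefore suffices to ensure $a_i(k_i)\le a_i(k-1)$.

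In a first phase, each class advances in runs that end at the times when its function $a_j$ reaches a new strict minimum. We execute these runs in order of their end times. During a run ending at time $u$, every other class $i$ has a value no larger than any of $a_i(0),\dots,a_i(u-1)$, as required.

In a second phase, each class advances from the first to the last time of its overall minimum, while the others wait at their minima. The third phase is the mirror image of the first. Each end of the corridor has order at most $w$, so the first and third phases have at most $w$ runs each. ■

A *block* of a factoring is a connected set of nodes that contains a leaf and has at most two edges leaving it. The leaves of a block with one leaving edge form a set of order at most the dimensionality. In a factoring of dimensionality $w$, a block with two leaving edges is a corridor, whose steps are the subtrees hanging from the path between those edges.

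**LEMMA 4** *Let $E$ be partitioned into at least two nonempty classes, each of order at most $3w$. Some factoring of dimensionality $w$ has disjoint blocks that cover its leaves, such that the leaves of each block lie in one class and each class has $O(w^3)$ blocks.*

*Proof* Start with any factoring of dimensionality $w$ and treat the classes in turn. Let $R$ be the next class, and regard each block already made as one node.

Select at least two and at most $3w+2$ leaves of the resulting tree, including, for each variable of $\partial R$, a leaf of $R$ in which it occurs. The subtree spanning them consists of $O(w)$ paths between its leaves and branching nodes. Each path is a corridor. Its stages are old blocks and single nodes with a hanging subtree.

If a hanging subtree meets both $R$ and $\bar R$, replace it by its restrictions to these two sets, hanging from consecutive nodes. No bag grows, because every variable of $\partial R$ occurs at a selected leaf outside the subtree. Old blocks remain blocks.

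On each path, isolate the first and last stage in which each variable of $\partial R$ occurs. Apply Lemma 3, with the partition $(R,\bar R)$, to the $O(w)$ stretches that remain. This breaks no old block. The runs and isolated stages of class $R$, together with the selected leaves in $R$, give $O(w^3)$ new blocks. ■

## 4. FACTORING WITH BOUNDED DIMENSIONALITY

Fix $w\ge2$ and an integer $s$ with $1\le s\le w/2$. Put
$$\delta=\lceil\sqrt{w\log w}\,\rceil,\qquad \sigma=w-2s+3\delta .$$
We also use a number $N=2^{O(\delta)}$ depending only on $w$, and a multiplier $\Lambda\geq1$ depending only on $w$ and $s$. Both are specified below.

### 4.1. A Weighted Cost

An edge of a factoring is *thin* if its order is less than $2s$, and *thick* otherwise. An inner node is *illegal* if its dimension exceeds $w+s$. It is *exposed* if a path of thick edges, possibly empty, joins it to an illegal node. Define
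$$\Psi=\Lambda\sum_{v\text{ exposed}}2^{\beta(v)}+\sum_{v\text{ not exposed}}2^{\beta(v)} .$$

Let $T$ minimize $\Psi$. Its cost is at most $\Psi(T)\le\Lambda\mu$, so our task is to show that $T$ has no illegal node. Suppose that it has one, $\rho$, and root $T$ there.

For $v\ne\rho$, the *branch* $J_v$ is the set of leaves below $v$. The *core* is the set of inner nodes joined to $\rho$ by thick edges. A *twig* is a branch $J_v$ such that the parent of $v$ is in the core and $v$ is not. The twigs partition $E$. Each is a single leaf or is *thin*, that is, of order less than $2s$.

**LEMMA 5** *Let $v\ne\rho$ be a core node, and let $I$ be the branch of a child of $\rho$ with $J_v\subseteq I$. Then $\lambda(Z)\ge2s$ whenever $J_v\subseteq Z\subseteq I$.*

*Proof* Suppose not. A *side branch* is a branch in $I$ disjoint from $J_v$. Choose $Z$ of least order and, subject to this, splitting the fewest side branches.

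Form a new factoring as follows. Delete the leaves of $Z\setminus J_v$ from $T$, and replace the subtree of $v$ by the restriction of $T$ to $Z$. A node $u$ with $J_u\subseteq I$ and $J_u\not\subseteq J_v$ may now have an *inner* copy, in the restriction to $Z$, and an *outer* copy. All other bags are unchanged.

By Lemma 1, each copy has dimension at most $\beta(u)+\lambda(Z)-\lambda(Z')$, where:

- $Z'=Z\cup J_u$ for an inner copy;
- $Z'=Z\setminus J_u$ for an outer copy, if $J_u$ is a side branch;
- $Z'=Z\cap J'$ for an outer copy, if $u$ has a child branch $J'\supseteq J_v$.

Each $Z'$ lies between $J_v$ and $I$, so no copy is larger than its original. If $u$ has two copies, both sets $Z'$ split fewer side branches than $Z$. Both copies are then strictly smaller, and together they cost at most $2^{\beta(u)}$.

The edge above $Z$ is thin. By Lemma 1 with $r=1$, every other edge has order at most that of each edge of $T$ from which it arises. A copy is therefore exposed only if its original was.

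The number of inner nodes is unchanged. Thus if some node has two copies, another has none, and $\Psi$ decreases. Otherwise take the lowest ancestor $u$ of $v$ with $J_u\not\subseteq Z$, which exists because $\lambda(I)\ge2s$. Its outer copy has $Z'=J'$, of order at least $2s$, and again $\Psi$ decreases. Both cases contradict the choice of $T$. ■

Call a core node *heavy* if $\beta(v)+\sigma>w+s$, that is, if $\beta(v)>3s-3\delta$. Let $h$ be the number of heavy nodes; $\rho$ is one of them. *Mark* the heavy nodes and their lowest common ancestors. Deleting the marked nodes leaves at most $4h$ components, whose leaf sets we call *regions*.

Let $a$ be the top node of a component. Its region is either $J_a$ or $J_a\setminus J_z$ for one marked node $z$. In the second case, the ancestors of $z$ within the component form its *trunk*. Every other node of the component has its whole branch in the region.

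Unmarked core nodes have dimension at most $3w/2$, and twigs have order at most $w$. Hence every region has order at most $3w$.

### 4.2. Cutting the Corridors of a Region

A corridor whose body $A$ lies in a region $R$ is *final* if it is of one of three kinds.

(a) It is a single step.

(b) Its body lies in a thin twig.

(c) It is a *sweep*. This means that $A$ is covered by disjoint branches $K_1,\dots,K_t\subseteq R$ whose parents $v_1,\dots,v_t$ are distinct core nodes in the component of $R$. Moreover, when the sets $A\cap K_i$ are used as steps in this order, the $i$th has a border of size at most $\beta(v_i)+\sigma$.

The steps of a sweep may have borders larger than $w$. They never exceed $w+s$, because no $v_i$ is heavy.

**LEMMA 6** *A corridor whose body lies in a region can be cut into $2^{O(\delta)}$ final corridors.*

*Proof* We cut a corridor that is not final into $O(w^2)$ pieces, each of which is final or has $m+g$ larger by at least $\delta$. Repetition then stops within $3w/\delta+1$ rounds, with $w^{O(w/\delta)}=2^{O(\delta)}$ pieces.

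By Lemma 2 with $\tau=m+\delta$, it suffices to treat a corridor $[Y_0,Y_r]$ whose ends have order at most $m+\delta$. Let $A$ be its body. We may assume that $A$ is not contained in a twig.

*Full sets.* Call $F\subseteq A$ *full* if
$$\lambda(Z)>2m-g-\delta\quad\text{whenever }F\subseteq Z\subseteq A .$$
Suppose that the body of a piece $[U,U']$ is not full, and let $Z$ be a witness. The gap of the piece is at least that of the larger interval $[U\setminus Z,\,U'\cup Z]$, whose body is $Z$. It is therefore at least $2m-\lambda(Z)\ge g+\delta$, and the piece needs no more work in this round.

Call a branch $J$ *double* if, for some $k$, both $J\cap(Y_k\setminus Y_0)$ and $J\cap(Y_r\setminus Y_k)$ are full. If $J$ is not double, its *critical step* is the first step $k$, if any, for which $J\cap(Y_k\setminus Y_0)$ is full. The portions of $J\cap A$ before and after that step are not full. If there is no such step, $J\cap A$ is not full.

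*Choosing the cuts.* Let $a$ be the top node of the component. If $J_a$ is not double, isolate its critical step, and we are done.

Otherwise walk down from $a$. While the current node is in the core and has a child in the component with a double branch, move to such a child, preferring one on the trunk. Let the walk stop at $e$, and let $k$ witness that $J_e$ is double.

Form a family $\mathcal J$ of disjoint branches. It contains $J_e$ if this is a twig, and the two child branches of $e$ otherwise. If the walk left the trunk, $\mathcal J$ also contains the child branch containing $J_z$ that was passed over at that point. Each member of $\mathcal J$ is a twig, is not double, or is disjoint from $A$. The members of $\mathcal J$ and the rest of $E$ form a partition with at most four classes and a border of size at most $3w$.

Cut at $Y_k$. Isolate the critical steps of the members of $\mathcal J$ that are not double, and the first and last step of each border variable. In the steady stretches that remain, split the steps by class and apply Lemma 3.

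We obtain $O(w^2)$ pieces, each a single step or with its body in one class. A piece inside a twig is final. A piece inside a branch that is not double has a body that is not full.

*The remaining pieces.* To the pieces outside all members of $\mathcal J$, apply Lemma 2 with $\tau=m+\delta$. It remains to show that a resulting piece $[U,U']$ with both ends of order at most $m+\delta$ is a sweep. By symmetry, assume $U'\subseteq Y_k$. Put $A'=U'\setminus U$ and $A^+=Y_r\setminus U$.

Let $v\ne e$ be a node of the walk. Write $J'$ for its child branch containing $J_e$, and $K$ for its other child branch. The branches $K$ that lie in $R$ cover $A'$, and we take them from the top down. The step belonging to $v$ has the partition
$$\bigl(U\cup(A'\setminus J_v),\;\;A'\cap K,\;\;(A'\cap J')\cup\overline{U'}\,\bigr).$$

This partition arises from $(\bar J_v,K,J')$ in two moves. First apply (2) with $P_0=\bar J_v$ and $Z=A^+$. Then apply (1) with $P_0=J'\cap A^+$ and $Z=\overline{U'}$. Its border therefore has size at most
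$$\beta(v)+\lambda(A^+)-\lambda(J_v\cup A^+)+\lambda(U')-\lambda\bigl(J'\cap(Y_r\setminus U')\bigr).$$
We bound the last four terms.

- The interval $[U,Y_r]$ has gap at least $g$, so $\lambda(A^+)\le2m+2\delta-g$.
- Lemma 5 gives $\lambda(J_v\cup A^+)\ge2s$.
- We have $\lambda(U')\le w$.
- The last set contains the full set $J_e\cap(Y_r\setminus Y_k)$, so its order exceeds $2m-g-\delta$.

The total is at most $\beta(v)+w-2s+3\delta=\beta(v)+\sigma$. ■

### 4.3. A Plan for the New Factoring

Apply Lemma 4 to the regions, and Lemma 6 to every block with two leaving edges. From the result we build a tree $H$ of maximum degree three, with two kinds of nodes.

The *joints* are the blocks with one leaving edge, the nodes outside all blocks, and the corridors of kind (a). We also insert an empty joint of degree two at each end of every final corridor.

Every other final corridor becomes a *chain* of nodes of degree two. A corridor of kind (b) has one node, which holds its body. A sweep has one node for each $K_i$, which holds $A\cap K_i$.

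We keep elements in *slots*. A slot $p$ has a *domain* $D_p$ and holds a *part* $Z_p\subseteq D_p$. The parts partition $E$ and may be empty.

- Each chain node has one slot. Its domain is the twig in case (b), and $K_i$ in case (c).
- For a region $R$, take the joints that hold elements of $R$ or are adjacent to its chains. Add the branching nodes of the subtree spanning them. Each of these joints gets a slot with domain $R$.

Choose $N=2^{O(\delta)}$, with $N\ge w$, so that each region has at most $N$ chains and joint slots together. Then $H$ has $O(Nh)$ joints. Every domain is a union of twigs. The domains along one chain are disjoint, so each twig lies in at most $N$ domains.

At a node $t$ of $H$, partition $E$ into the parts at $t$ and the contents of the components of $H-t$. The border of this partition is the *bag* $B_t$. Thus a variable is in $B_t$ exactly when it occurs in at least two parts and $t$ lies in the subtree spanning the nodes of the parts in which it occurs.

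To *grow* slot $p$, choose $Z$ of least order with $Z_p\subseteq Z\subseteq D_p$, and move all of $Z$ into $p$. Apply (1) at each node, taking for $P_0$ the class that contains $Z_p$. Since $\lambda(P_0\cap Z)\ge\lambda(Z)$, no bag grows in size. The bag at $p$ shrinks if $\lambda(Z)<\lambda(Z_p)$. All of this also holds with weights.

Grow each slot of kind (b) in turn. Its part then has order less than $2s$. The two other classes at its node have order at most $w$, because their boundaries lie in the bags of the adjacent joints. Each bag variable is in at least two of these three boundaries, so the bag has size at most $w+s$. We now have
$$|B_t|\le\begin{cases}w&\text{at a joint,}\\ w+s&\text{at a node of kind (b),}\\ \beta(v_i)+\sigma&\text{at the node of a sweep belonging to }v_i.\end{cases}\tag{3}$$

**LEMMA 7** *The parts can be chosen, within their domains and subject to (3), so that the following hold.*

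1. *For every branch $J\subseteq D_p$, we have $\lambda(Z_p\cup J)\ge\lambda(Z_p)$ and $\lambda(Z_p\cap J)\le\lambda(J)$. The second inequality is strict if $\partial(Z_p\cap J)\not\subseteq\partial J$.*
2. *Let $J$ be a branch inside a twig, and let $Z_1,\dots,Z_k$ be distinct parts that meet $J$. Let $C_i\supseteq\partial(Z_i\cap J)$ be a set of variables occurring in $Z_i$. Then $\sum_i2^{|C_i|}\le2^{|C_1\cup\dots\cup C_k|}$.*

*Proof* A variable *closes* at the lowest node of $T$ that has all its occurrences below it. Give it weight $1+\varepsilon d$, where $d$ is the depth of that node. Take $\varepsilon>0$ so small that a set with more variables is always heavier.

Among the choices satisfying (3), minimize the total weight of the bags of $H$. Subject to that, minimize lexicographically the numbers of parts meeting the branches of $T$, listing each branch before those that contain it.

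*Statement 1.* Weighted growth cannot lower the total weight. Hence $Z_p$ has least weighted order among its supersets in $D_p$. Together with (2), this gives both inequalities for weights, and so for sizes. Every variable of $\partial(Z_p\cap J)\setminus\partial J$ is heavier than every variable of $\partial J$. If such a variable exists, the two sets cannot have equal size.

*Statement 2.* Consider the slots whose domains contain the twig. They lie at distinct nodes, which include all branching nodes of the subtree they span. Let $H_x$ be the subtree spanning those of them in whose parts the variable $x$ occurs, and put $V_t=\{x:t\in H_x\}$. Each $C_i$ lies in some $V_t$.

We claim that no $V_t$ contains both $C_i$ and $C_j$ for $i\ne j$. Otherwise we may take $t$ to be the node of one of these slots, since every other $V_t$ is contained in the set of such a node. Move $Z_i\cap J$ and $Z_j\cap J$ into that slot. A boundary variable of a set that changes slots was already in $B_t$, so no bag gains a variable. Fewer parts now meet $J$, and no earlier count increases. This contradicts our choice.

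Fix $i$, and root $H$ at a node whose set $V_t$ contains $C_i$. For $j\ne i$, let $t_j$ be the highest node with $C_j\subseteq V_{t_j}$. By the claim, these nodes are distinct and none is the root. Each $t_j$ is therefore the top of $H_x$ for some $x\in C_j$. This gives $k-1$ distinct variables of the union that lie outside $C_i$. The statement follows from $k2^{1-k}\le1$. ■

### 4.4. Computing within the Twigs

A twig may contain exposed nodes, which already carry the multiplier $\Lambda$. We can therefore afford almost no increase in cost at its nodes, although up to $N$ parts pass through each of them. We achieve this by postponing products.

**LEMMA 8** *The tables of the sets $Z_p\cap J$, for all thin twigs $J$, can be computed by products assigned to the inner nodes of the twigs, followed by at most $N^2$ finishing products per twig, so that the following hold.*

1. *Finishing products have dimension less than $2s$, and products assigned to $v$ have dimension at most $\beta(v)$.*
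2. *A table produced at $v$ and used at a proper ancestor $v'$ has order at most that of every edge between $v$ and $v'$.*
3. *The products assigned to $v$ cost at most $2^{\beta(v)}$ in total, except at no more than $4N^3$ nodes per region. At those nodes they cost at most $2^{\beta(v)}+4N^2\,2^{2s}$.*

*Proof* We go up through a twig $J$. After node $v$, each set $Z_p\cap J_v$ is partitioned into *items*, whose tables have been computed. The *load* of an item $G$ is $\partial G\setminus\partial J_v$. The item is *light* if its load is empty, and *loaded* otherwise. A load variable occurs only in $J_v$, and in no light item.

For each part we maintain three conditions, which hold at the leaves:

- every item has its boundary within $\partial(Z_p\cap J_v)$;
- at most one item is light;
- the loaded items are listed so that each has a load variable occurring in no earlier one.

*The procedure.* Let $v$ have child branches $J_1$ and $J_2$. Let $L_p$ be the set of variables that occur in both of them and only in $Z_p\cap J_v$. List the light items of the children first, then the loaded items of $J_1$, then those of $J_2$.

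If no variable of $L_p$ occurs in a loaded item, multiply only the light items, if there are two. The resulting item stays first in the list, and it may now be loaded. Otherwise the part *flushes*: all its items are multiplied in the listed order. In both cases the three conditions persist.

At the top of the twig, multiply the remaining items of each part. Lemma 7 gives $\lambda(Z_p\cap J)<2s$, so there are fewer than $2s\le N$ such products per part, each of dimension less than $2s$. Statement 2 follows from the first condition and Lemma 7.

*The cost of flushing.* All products of part $p$ at $v$ involve only variables of
$$M_p=\partial(Z_p\cap J_v)\cup L_p .$$
Suppose that $f\ge1$ parts flush at $v$. Their sets $L_p$ are nonempty, disjoint subsets of $B_v\setminus\partial J_v$. A load variable of a child's item occurs only in that child's branch, and also outside $Z_p$. It therefore lies in $\partial(Z_p\cap J_v)\setminus\partial J_v$. By the strict inequality in Lemma 7, each flushing part has
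$$|M_p|\le\lambda(J_v)-1+|L_p|\le\beta(v)-f .$$

Each product in a flush lacks one variable for every loaded item still to come. A flush thus costs less than $2\cdot2^{|M_p|}$. If only one item is loaded, it costs at most $\frac32\,2^{|M_p|}$.

A part that does not flush performs at most one product, on a set of variables $C_p\subseteq B_v$. This completes statement 1.

*Exceptional nodes.* Call a variable *private* to a part if it occurs in that part and in no other part meeting the twig. Let $X$ be the union of the bags of those joints that have a slot for the region. Then $|X|\le Nw\le N^2$. Two parts meeting the same twig are not on the same chain, so every variable that they share is in $X$. In particular, all load variables are in $X$.

Call $v$ *exceptional* if one of the following holds:

(i) variables of $X$ close in the subtrees of both children;

(ii) some flush at $v$ involves at least two loaded items;

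(iii) some flushing part has only one private variable in $B_v$.

A region has at most $N^2$ nodes of type (i). A light item turns into a loaded one without a flush only where a variable of $X$ closes. This happens at most $N^3$ times per region.

A flush of type (ii) reduces the number of loaded items, so there are at most $N^3$ such flushes. For the same reason, at most $2N^3$ loaded items are consumed by these flushes or survive to the top of a twig.

A flush of type (iii) leaves a loaded item with no private variable in its boundary, because the one private variable is in $L_p$. That item cannot cause a flush, so it is among the $2N^3$ just counted. In all, a region has at most $4N^3$ exceptional nodes.

*The cost at other nodes.* Here some child branch, say $J_2$, has no loaded item. Each product of light items at $v$ then has $C_p\supseteq\partial(Z_p\cap J_2)$, so statement 2 of Lemma 7 applies. If nothing flushes, the total cost is at most $2^{\beta(v)}$.

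If $f\ge1$ parts flush, they cost at most $\frac32f2^{\beta(v)-f}\le\frac34\,2^{\beta(v)}$. The sets $C_p$ of the other parts all avoid two private variables of a flushing part. These parts therefore cost at most $\frac14\,2^{\beta(v)}$ together.

*The cost at exceptional nodes.* The flushes cost at most $2f\,2^{\beta(v)-f}\le2^{\beta(v)}$. If every other part costs at most $4N2^{2s}$, statement 3 follows.

Otherwise some part $q$ that does not flush has $2^{|C_q|}>4N2^{2s}$. For $p\ne q$, a variable of $M_p\setminus\partial(Z_p\cap J)$ occurs only in $Z_p$ and belongs to $B_v\setminus C_q$. Hence part $p$ costs less than $2\cdot2^{2s+\beta(v)-|C_q|}$.

If $C_q=B_v$, the total is at most $2^{\beta(v)}+2N2^{2s}$. If not, part $q$ costs at most $2^{\beta(v)-1}$, and so do all the other parts together. ■

### 4.5. The Upper Bound

**THEOREM 2** *There is an absolute constant $c$ such that every factoring problem with least dimensionality $w\ge2$ satisfies*
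$$\mu_{w+s}\le2^{\,w-2s+c\sqrt{w\log w}}\;\mu$$
*for all integers $s$ with $0\le s\le w/2$.*

*Proof* If $s<3\delta+5\log N+8=O(\delta)$, the claim follows from $\mu_w\le2^w\mu$. Assume that $s$ is at least this large, and suppose as above that $T$ has an illegal node.

We build a factoring $T'$. Compute the sets $Z_p\cap J$ for thin twigs by Lemma 8. Complete each part $Z_p$ by following $T$: at a core node with child branches $J_1,J_2$, multiply $Z_p\cap J_1$ by $Z_p\cap J_2$ if both are nonempty. Finally combine the parts along $H$. The products at a node $t$ of $H$ involve only variables of $B_t$.

Call a product *outer* if it is not assigned to a node of a twig. The outer products are of four kinds.

1. *Products at a core node $v$.* These occur only if $v$ is unmarked, and for at most $N$ parts. By (2), each has dimension at most $\beta(v)+\lambda(Z_p)-\lambda(Z_p\cup J_v)$. Off the trunk we have $J_v\subseteq D_p$, so Lemma 7 bounds this by $\beta(v)$. On the trunk, $p$ is a joint slot, so $\lambda(Z_p)\le w$, and Lemma 5 gives the bound $\beta(v)+w-2s$.
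2. *Products along sweeps.* There are at most $N$ for each unmarked core node $v$, each of dimension at most $\beta(v)+\sigma$.
3. *Products at joints and at nodes of kind (b).* There are $O(Nh)$ of these. Each has dimension at most $w+s$, which is less than $\beta(v)+\sigma$ for every heavy $v$.
4. *Finishing products.* There are at most $3N^2$ for the twigs attached to a core node $v$, each of dimension less than $2s\le\beta(v)$.

Thus no outer product is illegal. Put $\Sigma=\sum_{v\in\text{core}}2^{\beta(v)}$. The outer products cost at most $c_0N^22^\sigma\Sigma$ in total, for an absolute constant $c_0\ge1$. We take
$$\Lambda=4c_0N^22^\sigma .$$

In $T'$, the edge above each set $Z_p\cap J$ with $J$ thin is thin, and so are all edges at finishing products. No outer product is therefore exposed. By statements 1 and 2 of Lemma 8, a product assigned to a twig node $v$ is exposed in $T'$ only if $v$ is exposed in $T$.

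The core contributed $\Lambda\Sigma$ to $\Psi(T)$, and the outer products contribute at most $\Lambda\Sigma/4$ to $\Psi(T')$. By statement 3 of Lemma 8, the contribution of the twigs rises by at most
$$\Lambda\cdot4h\cdot4N^3\cdot4N^2\,2^{2s}\;\le\;\tfrac14\,\Lambda h\,2^{3s-3\delta}\;\le\;\tfrac14\,\Lambda\Sigma .$$
Hence $\Psi(T')<\Psi(T)$, a contradiction.

So $T$ has dimensionality at most $w+s$. Its cost is at most $\Lambda\mu=2^{w-2s+O(\delta)}\mu$. ■

### 4.6. Discussion

The exponent has a simple reading in the example. A chain with windows of size about $s$ can be computed separately at a cost of about $2^{2s}$ per table, and then inserted in one product of dimension about $w+s$. A slightly wider chain cannot be inserted in this way. It must be traversed together with everything else, at a cost of $2^w$ per table. Theorem 2 says that no interaction between parts of a network is substantially worse than this.

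At $s=0$, the immediate bound $2^w$ is attained within a constant factor. Allowing a quarter more dimensions reduces the worst-case loss to roughly its square root, and allowing half as many again reduces it to $2^{o(w)}$.

The loss never exceeds $n-1$, so a loss exponential in $w$ requires a network whose size is exponential in $w$. The results thus concern networks that are long relative to their width, such as temporal models.

## 5. CONCLUSIONS

For binary variables and $0\le s\le w/2$, restricting a factoring to $s$ dimensions above the minimum $w$ costs a factor of $2^{w-2s\pm O(\sqrt{w\log w})}$ in the worst case. We do not know whether the error term in the exponent can be reduced to $O(\log w)$, or whether a corresponding bound holds for unequal domain sizes. Theorem 2 shows that a good factoring of bounded dimensionality exists; its proof does not give an efficient way to find one.
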